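# Universally Consistent and Minimax Optimal Functional Treatment Regimes with Imaging Features

Claude

*Autonomous unpublished manuscript*

*Abstract:* Medical images can guide treatment through regression on their functional principal components. Li and Kosorok (2023) proved that such a regime is consistent if the eigenvalues are distinct, the coefficients are identifiable, and the number of components grows at an unspecified, distribution-dependent rate. We show that no distribution-free rate exists for their estimator when the spline space is fine, and we remove the obstruction by computing the components within treatment arms. With second moments only, the resulting regime is strongly consistent for every distribution in the model whenever the number of components tends to infinity and is $o(n)$. In general, both conditions are necessary. With a data-driven number of components, the same regime attains the minimax regret, up to constants, for every profile of unexplained variance and every margin exponent.

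## 1. Introduction

An individualized treatment regime (ITR) assigns treatment according to a patient's characteristics. Its regret is the loss in mean outcome relative to the best regime, and it can be bounded through the error of an estimated Q-function (Qian and Murphy, 2011). Regimes based on functional covariates were studied by McKeague and Qian (2014) and Laber and Staicu (2018), among others.

For imaging covariates, Li and Kosorok (2023), hereafter LK, proposed Q-learning on spline-smoothed functional principal components (FPCs). Their Theorem 2 states that the prediction error and the regret vanish almost surely. It needs only second moments. However, it assumes distinct eigenvalues and identifiability, its proof requires the number of components to grow sufficiently slowly, and it gives no rate.

In this work, we strengthen that theorem in three ways. Theorem 1 determines exactly which deterministic numbers of components make an arm-specific FPC regime universally consistent, and it also covers data-driven choices. Theorem 2 gives an observable sufficient condition for consistency of the original estimator, and shows that every deterministic choice can fail without it. Theorem 3 determines the minimax regret and shows that the arm-specific regime attains it without tuning.

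The closest results restrict the covariates more strongly. Li, Hoch and Kosorok (2025) develop inference for a fixed number of components under a spectral gap. The rates of Hall and Horowitz (2007) and Yan and Yao (2026) use eigenvalue spacing and higher moments of the scores. Hörmann and Kidziński (2015) avoid spacing conditions and obtain convergence in probability under fourth moments. The bounds of Hucker and Wahl (2023) and Kim et al. (2026) concern sub-Gaussian covariates. The distribution-free linear regression bounds of Györfi et al. (2002, Chapter 11) and Mourtada, Vaškevičius and Zhivotovskiy (2022) are finite-dimensional and require a bounded regression function. To our knowledge, neither the exact range in Theorem 1 nor the second-moment minimax regret in Theorem 3 has been published.

Sections 2 and 3 define the bases and the regime. Section 4 states the results, Section 5 treats implementation, and Section 6 discusses limitations. Complete proofs are in the supplemental materials.

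## 2. Bases approximation for imaging features

We observe $n\ge2$ iid copies of $(X,Z,A,Y)$. The vector $X\in\mathbb R^q$ has first coordinate $1$. The image $Z$ lies in the separable, infinite-dimensional space $\mathcal H_0=L_2(\mathcal V,\mu)$. The treatment is $A\in\{0,1\}$, and larger outcomes $Y$ are better.

Write $W=(X,Z)\in\mathbb R^q\times\mathcal H_0$. The symbol $\mathbb P_n$ denotes the sample average, and $P$ integrates over a new observation with the sample held fixed. Let $G_n$ be the orthogonal projection onto a deterministic closed subspace $\mathcal S_n\subset\mathcal H_0$, such as a spline space over a triangulation. The choice $\mathcal S_n=\mathcal H_0$ means no smoothing. We assume:

- (A1) (*Moments*) $\mathrm E\|W\|^2<\infty$.
- (A2) (*Smoothing space*) $\mathrm E\|(I-G_n)(Z-\mathrm EZ)\|^2\to0$.

### 2.1. Construction of arm-specific FPC bases

For $a=0,1$, define
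$$W^{(a)}=1\{A=a\}(X,G_nZ),\qquad \widehat\Sigma_a=\mathbb P_n\,W^{(a)}\otimes W^{(a)}.$$
Let $\hat\lambda_{a1}\ge\hat\lambda_{a2}\ge\cdots$ be the eigenvalues of $\widehat\Sigma_a$, with orthonormal eigenvectors $\hat\phi_{ak}$. Ties are broken measurably, without using the outcomes. The unexplained variation and the effective dimension are
$$\widehat T_{ak}=\sum_{j>k}\hat\lambda_{aj},\qquad \hat d_a(\lambda)=\sum_{j:\hat\lambda_{aj}>0}\frac{\hat\lambda_{aj}}{\hat\lambda_{aj}+\lambda},\quad\lambda\ge0.$$

## 3. Functional learning for estimating optimal ITRs

We keep the model and the causal conditions of LK:

- (A3) (*Model*) $Y=\langle\theta_A,W\rangle+\varepsilon$, where $\mathrm E(\varepsilon\mid W,A)=0$ and $\mathrm E\varepsilon^2<\infty$. In their notation, $\theta_0=(\alpha_1,\beta_1)$ and $\theta_1-\theta_0=(\alpha_2,\beta_2)$.
- (A4) (*Causal conditions*) Consistency and ignorability hold, and $\Pr(A=a\mid W)\ge c>0$ for $a=0,1$.

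**Remark 1.** The assumptions of LK imply (A1)–(A4). In particular, (A2) follows from their spline assumption by dominated convergence. We drop distinct eigenvalues, identifiability and nonsingularity of $\mathrm E XX^\top$.

Put $Q(W,a)=\langle\theta_a,W\rangle$ and $\Delta=Q(W,1)-Q(W,0)$. Then $\pi^{\rm opt}=1\{\Delta>0\}$, and a regime $\pi$ with value $V(\pi)$ has regret
$$R(\pi)=V(\pi^{\rm opt})-V(\pi)=P\big[|\Delta|\,1\{\pi\ne\pi^{\rm opt}\}\big].$$

**Algorithm 1.**

*Step 1.* Compute the bases of Section 2.1 and choose $K_0,K_1$.

*Step 2.* In each arm, compute the least squares estimate
$$\hat\theta_a=\sum_{k\le K_a:\ \hat\lambda_{ak}>0}\hat\lambda_{ak}^{-1}\,\mathbb P_n\{Y\langle\hat\phi_{ak},W^{(a)}\rangle\}\,\hat\phi_{ak}.$$

*Step 3.* Set $\widehat Q(W,a)=\langle\hat\theta_a,W\rangle$, $\widehat\Delta=\widehat Q(W,1)-\widehat Q(W,0)$ and $\hat\pi=1\{\widehat\Delta>0\}$.

Our default choice in Step 1 is
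$$K_a=\#\{k:\hat\lambda_{ak}>\hat r_a\},\qquad \hat r_a=\min_{k\ge0}\Big\{\frac{k+1}n+\Big(\frac{\widehat T_{ak}}n\Big)^{1/2}\Big\}.\tag{3.1}$$

For prediction only, let $\widetilde Q(W,a)$ be $\widehat Q(W,a)$ clipped to $[-M_a,M_a]$, where
$$M_a=\zeta_a^{-1/4},\qquad \zeta_a=\inf_{\lambda\ge0}\Big\{\lambda(1+\|\hat\theta_a\|^2)+\frac{\hat d_a(\lambda)+\log n}{n}\Big\}.\tag{3.2}$$

The *original estimator* of LK instead regresses $Y$ jointly on $X$, $AX$, the first $L_1$ FPC scores of $G_nZ$ and the first $L_2$ FPC scores of $AG_nZ$. Its bases come from the two centered sample covariances. It also yields $\hat\theta_0,\hat\theta_1$, so Step 3 and (3.2) apply to it.

## 4. Theoretical results

### 4.1. Theoretical results for universal consistency

**Theorem 1.** *Assume (A1)–(A4). Let $K_0,K_1$ depend on the data in any way such that, almost surely, $K_a/n\to0$ and $\hat\lambda_{a,K_a+1}\to0$. The second condition holds whenever $K_a\to\infty$, and both hold for (3.1). Then:*

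*(i) $P\{\widetilde Q(W,a)-Q(W,a)\}^2\to0$ almost surely, for $a=0,1$;*

*(ii) $R(\hat\pi)\to0$ almost surely.*

*Conversely, let $\mathcal S_n=\mathcal H_0$ and let $K_0=K_1=K(n)\ge1$ be deterministic.*

*(iii) Unless $K(n)\to\infty$ and $K(n)/n\to0$, there is a randomized trial with Gaussian images and errors in which $R(\hat\pi)$ does not tend to zero in probability.*

*Sketch Proof of Theorem 1.* The in-sample error vanishes, and so does $\hat\lambda_{a,K_a+1}\|\hat\theta_a\|^2$. A comparison of empirical and truncated population norms transfers this to new patients. No eigenfunction needs to converge. See Sections A–C.

**Remark 2.** The unclipped conclusion of LK also holds for Algorithm 1, under (A1)–(A4) alone, if components are added slowly enough. However, for $\mathcal S_n=\mathcal H_0$ and any deterministic $K(n)\to\infty$, it fails for some distribution. Thus the clipping in (i) cannot be omitted. Both claims are proved in the supplement.

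The next result explains why we changed the bases.

**Theorem 2.** *Consider the original estimator, with $L_\ell\to\infty$ and $L_\ell/n\to0$ almost surely for $\ell=1,2$.*

*(i) Under (A1)–(A4), conclusions (i) and (ii) of Theorem 1 hold if $\zeta_0,\zeta_1\to0$ almost surely. This is automatic when $\dim\mathcal S_n=o(n)$.*

*(ii) Let $L_1,L_2$ be any such deterministic sequences, and let $\mathcal S_n=\mathcal H_0$. There is a randomized trial with Gaussian images and errors, satisfying all assumptions of LK, in which $\Delta\equiv1$ and*
$$\limsup_{n\to\infty}\mathrm ER(\hat\pi)\ge1/2.$$
*The same holds for asymptotically dense spline spaces that are refined fast enough.*

*Sketch Proof of Theorem 2.* Part (i) uses the same comparison as Theorem 1. In (ii), a combination of scores is almost constant on the treated sample, but not at that level on new patients. It is therefore nearly collinear with $A$ in the sample only. Along a subsequence, the regime is asymptotically no better than a coin toss. See Sections B and C.

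### 4.2. Theoretical results for minimax regret

Fix $B\ge2$, $c\in(0,1/2]$, $\gamma\ge0$ and any sequence $1=T_0\ge T_1\ge\cdots\ge0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $Z$. Let $\mathcal P$ consist of the laws satisfying (A3), (A4) and the following conditions.

- (A5) (*Scale*) $\mathrm E\|W\|^2$, $\|\theta_0\|^2$, $\|\theta_1\|^2$ and $\mathrm E(\varepsilon^2\mid W,A)$ are at most $B$.
- (A6) (*Unexplained variance*) $\sum_{j>k}\lambda_j\le T_k$ for all $k\ge0$.
- (A7) (*Margin*) $\Pr(0<|\Delta|\le t)\le Bt^\gamma$ for $0<t\le1$.

Condition (A7) is vacuous when $\gamma=0$. Let $\mathcal P'$ be the subclass in which $\mathrm E|\Delta|^{2+\gamma}\le B$. Writing $b_a$ for the image component of $\theta_a$, define
$$\kappa=\frac{1+\gamma}{2+\gamma},\qquad r_n=\min_{k\ge0}\Big\{\frac{k+1}n+\Big(\frac{T_k}n\Big)^{1/2}\Big\},\qquad \eta_n=\max_a\mathrm E\langle b_a,(I-G_n)(Z-\mathrm EZ)\rangle^2.$$

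**Theorem 3.** *There is a constant $C=C(B,c,q)$ such that the following hold for all $n\ge2$.*

*(i) Algorithm 1 with (3.1) satisfies*
$$\mathrm ER(\hat\pi)\le C\big(r_n^\kappa+n^{-1/2}+\eta_n^{1/2}\big)\ \text{ on }\mathcal P,\qquad \mathrm ER(\hat\pi)\le C(r_n+\eta_n)^\kappa\ \text{ on }\mathcal P'.$$

*(ii) Every estimated regime $\tilde\pi$ satisfies*
$$\sup_{\mathcal P}\mathrm ER(\tilde\pi)\ge\frac{r_n^\kappa+n^{-1/2}}{64},\qquad \sup_{\mathcal P'}\mathrm ER(\tilde\pi)\ge\frac{r_n^\kappa}{32}.$$

Without smoothing, $\eta_n=0$. Hence the minimax regret has order $r_n^\kappa+n^{-1/2}$ on $\mathcal P$ and $r_n^\kappa$ on $\mathcal P'$. The regime attains both orders whenever $\eta_n=O(1/n)$, without knowing $(T_k)$, $\gamma$, $B$ or $c$.

*Sketch Proof of Theorem 3.* The truncated prediction error has order $r_n+\eta_n$. The margin condition handles patients with $|\Delta|\le1$, and a Lipschitz bound handles the others. The lower bounds use many small effects and one rare large effect. See Sections B and C.

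**Remark 3.** If $T_k=(k+1)^{1-b}$ with $b\ge1$, then $r_n\asymp n^{-b/(b+1)}$. If $T_k=e^{-k}$, then $r_n\asymp(\log n)/n$. The form of $r_n$ and $\hat r_a$ comes from the local complexity bounds for bounded kernel classes in Bartlett, Bousquet and Mendelson (2005). The exponent $\kappa$ is that of Qian and Murphy (2011).

**Remark 4.** Faster rates in the FPC literature combine higher moments with rapid decay of the coefficients in the eigenbasis. With second moments only, such decay does not help. The lower bound on $\mathcal P$ persists when $\beta_1=0$ and $\beta_2$ is the leading eigenfunction, with eigenvalue at least $1/2$. See Section C.

## 5. Implementation

The criterion (3.1) needs only the eigenvalues of the Gram matrix in each arm, divided by $n$. The dimension of the spline space is unrestricted.

Selecting components by a fixed percentage of variance explained is not universally consistent. For the images in the proof of Theorem 1(iii), that criterion keeps $K_a$ bounded, and the first part of that proof applies.

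## 6. Discussion

Under the moment conditions of LK, arm-specific FPC regression has an exact range of universal consistency. With bounded conditional noise variance, it also has optimal regret. Like their theory, ours assumes a correct linear Q-function and exact inner products of images. We do not determine the largest spline dimension for which the original estimator remains universally consistent.

# Supplemental Materials

## A. Proof of Norm Comparisons

This section proves a tool of the type given in Györfi et al. (2002, Theorem 11.2). The argument borrows the Gaussian change of measure of PAC-Bayesian analysis (see Oliveira, 2016) and the subsampling idea of Clarkson and Shor (1989).

Here $W,W_1,\dots,W_n$ are arbitrary iid elements of a separable real Hilbert space, and $\hat d(\lambda)$ is the effective dimension of $\mathbb P_nW\otimes W$. Define
$$\Psi(\lambda)=n\sup_v\Big[\tfrac14P\{\langle v,W\rangle^2\wedge1\}-\mathbb P_n\langle v,W\rangle^2-\lambda\|v\|^2\Big].$$
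Both $\Psi$ and $\hat d$ are nonincreasing in $\lambda$.

**Lemma A.1.** *For fixed $\lambda\ge0$ and $x>0$, $\Pr\{\Psi(\lambda)>\hat d(\lambda)+x\}\le e^{-x}$.*

*Proof.* First let the space be $\mathbb R^p$ and $t=n\lambda>0$. Let $\nu$ be the probability measure on $\mathbb C^p$ with density proportional to $e^{-t\|u\|^2}$. For $J\subset\{1,\dots,n\}$, put
$$S_J=\sum_{i\in J}W_iW_i^\top,\qquad D_J=\det(W_i^\top W_j/t)_{i,j\in J}\ge0,\qquad D_\emptyset=1.$$
Gaussian integration and the Cauchy–Binet formula give, for every index set $F$ and every $s>0$,
$$\det(I+S_F/t)\int e^{-u^*S_Fu}d\nu=1,\qquad \det(I+sS_F/t)=\sum_{J\subset F}s^{|J|}D_J.$$
Let $h(u)=1-\mathrm Ee^{-|u^*W|^2}$ and $a_J(u)=\mathrm E(D_Je^{-u^*S_Ju})$. Taking expectations and using independence,
$$1=\sum_{J\subset F}\int a_J(1-h)^{|F\setminus J|}d\nu.$$
Averaging over all $2^n$ sets $F$ yields
$$1=\sum_J2^{-|J|}\int a_J(1-h/2)^{n-|J|}d\nu.\tag{A.1}$$

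Set $S=S_{\{1,\dots,n\}}$, $s=1/(2\sqrt e)$ and $\Xi=\det(I+sS/t)\int e^{nh(u)/2-u^*Su}d\nu$. The same expansion gives
$$\mathrm E\,\Xi=\sum_J\int a_J\,(se^{h/2})^{|J|}\{(1-h)e^{h/2}\}^{n-|J|}d\nu.$$
Now $se^{h/2}\le1/2$ and $(1-h)e^{h/2}\le(1-h/2)^2e^{h/2}\le1-h/2$. By (A.1), $\mathrm E\,\Xi\le1$. Thus $\Xi\le e^x$ with probability at least $1-e^{-x}$, and we work on this event.

For real $v$, let $\nu_v$ have density proportional to $\exp\{-(u-v)^*(S+tI)(u-v)\}$. Let $y_k$ be the eigenvalues of $S(S+tI)^{-1}$. Since $1-y+sy\ge s^y$ on $[0,1]$,
$$\Xi=\prod_k(1-y_k+sy_k)\int e^{nh/2}d\nu_0\ge s^{\hat d(\lambda)}\int e^{nh/2}d\nu_0.$$
The Kullback–Leibler divergence of $\nu_v$ from $\nu_0$ is $v^\top(S+tI)v$. Jensen's inequality therefore gives, for all $v$,
$$\frac n2\int h\,d\nu_v\le v^\top(S+tI)v+\hat d(\lambda)\log(1/s)+x.\tag{A.2}$$

For fixed $w$, put $y=\{1+w^\top(S+tI)^{-1}w\}^{-1}\le1$ and $b=\langle v,w\rangle^2\wedge1$. Then
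$$\int e^{-|u^*w|^2}d\nu_v=ye^{-y\langle v,w\rangle^2}\le ye^{-yb}\le e^{-b}\le1-0.6\,b.$$
Hence the left side of (A.2) is at least $0.3\,nP\{\langle v,W\rangle^2\wedge1\}$. Since $\log(1/s)<1.2$, dividing by $1.2$ proves the claim.

In infinite dimension, project onto the first $p$ vectors of an orthonormal basis. A strict violation by some $v$ persists for all large $p$, by bounded convergence and convergence of the Gram matrix. Fatou's lemma gives the same probability bound. The case $\lambda=0$ follows likewise by letting $\lambda\downarrow0$. ∎

**Lemma A.2.** *There is a random variable $\xi\ge0$ with $\Pr(\xi>x)\le5e^{-x}$ such that $\Psi(\lambda)\le26\{\hat d(\lambda)+1+\xi\}$ for all $\lambda\ge0$.*

*Proof.* Let $\mathbf G$ be the Gram matrix and, for $\lambda>0$, let $\mathbf L=n\lambda(\mathbf G+n\lambda I)^{-1}$. Then $\hat d(\lambda)=n-\operatorname{tr}\mathbf L$. By the Schur complement formula, deleting observation $i$ with $n\lambda$ fixed decreases this quantity by
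$$1-(\mathbf L^2)_{ii}/\mathbf L_{ii}\in[0,1-\mathbf L_{ii}].$$
The decrements lie in $[0,1]$ and sum to at most $\hat d(\lambda)$. By taking limits, this also holds for $\lambda=0$.

A nonnegative function $f$ of independent variables with this self-bounding property satisfies $\log\mathrm Ee^{uf}\le(e^u-1)\mathrm Ef$ for all real $u$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). Put $m(\lambda)=\mathrm E\hat d(\lambda)$ and take $u=\pm1$. Then each of the inequalities
$$\hat d(\lambda)\le2m(\lambda)+y,\qquad \hat d(\lambda)\ge\tfrac58m(\lambda)-y$$
fails with probability at most $e^{-y}$.

The function $m$ is continuous and decreases to zero. Let $J=\max\{1,\lceil m(0)\rceil\}$, and choose $\infty=t_0>\cdots>t_J=0$ with $m(t_j)=j$ for $j<J$. Put $x_j=x+j/2$. Outside an event of probability at most $3\sum_{j\ge1}e^{-x_j}\le5e^{-x}$, we have for $1\le j\le J$
$$\Psi(t_j)\le\hat d(t_j)+x_j\le3j+2x,\qquad \hat d(t_{j-1})\ge(j-5)/8-x.$$
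For $\lambda\in[t_j,t_{j-1})$, monotonicity gives $j\le8\hat d(\lambda)+8x+5$. Hence $\Psi(\lambda)\le24\hat d(\lambda)+26x+15$. Take $\xi=\sup_\lambda\{\Psi(\lambda)/26-\hat d(\lambda)-1\}_+$. ∎

## B. Proof of Convergence of Estimators

Write $\|v\|_a^2=\mathbb P_n\langle v,W^{(a)}\rangle^2$. Apply Lemma A.2 to $W^{(a)}$, rescale $v$, and use positivity. Simultaneously for all $v\in\mathbb R^q\times\mathcal S_n$, $\lambda\ge0$ and $M>0$,
$$c\,P\{\langle v,W\rangle^2\wedge M^2\}\le4(\|v\|_a^2+\lambda\|v\|^2)+104M^2\,\frac{\hat d_a(\lambda)+1+\xi_{an}}n.\tag{B.1}$$
Here $\mathrm E\xi_{an}\le5$. By the Borel–Cantelli lemma, almost surely $\xi_{an}\le2\log n$ for all large $n$.

Obtain $\theta_{an}$ from $\theta_a$ by replacing $b_a$ with $G_nb_a$ and adding $\langle b_a,(I-G_n)\mathrm EZ\rangle$ to the intercept. Then
$$Q(W,a)=\langle\theta_{an},W\rangle+e_a,\qquad e_a=\langle(I-G_n)b_a,Z-\mathrm EZ\rangle,$$
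and $\|\theta_{an}\|\le\|\theta_a\|(1+\|\mathrm EZ\|)$. Under (A2), $Pe_a^2\le\eta_n\to0$. The strong law for the Hilbert–Schmidt operators $(Z-\mathrm EZ)^{\otimes2}$ then gives $\mathbb P_ne_a^2\to0$ almost surely.

Put $v_a=\hat\theta_a-\theta_{an}$, and call $(W_i,A_i)_{i\le n}$ the design.

**Lemma B.1.** *Assume (A1)–(A4), and let $\hat\theta_a\in\mathbb R^q\times\mathcal S_n$ be any estimators. If $\|v_a\|_a\to0$ and $\zeta_a\to0$ almost surely for $a=0,1$, then conclusions (i) and (ii) of Theorem 1 hold.*

*Proof.* In (B.1), take $M=2M_a$ and a value of $\lambda$ at which the expression in (3.2) is at most $2\zeta_a$. Almost surely, the right side is $4\|v_a\|_a^2+O(\zeta_a+\zeta_a^{1/2})$. Writing $f_a=\widehat Q(W,a)-Q(W,a)=\langle v_a,W\rangle-e_a$, we obtain
$$P(f_a^2\wedge4M_a^2)\to0.$$
The clipped versions of $\widehat Q$ and $Q$ differ by at most $|f_a|\wedge2M_a$. Since $M_a\to\infty$ and $Q$ is square integrable, (i) follows.

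A wrong assignment requires $|\Delta|\le|f_0|+|f_1|$. Therefore, for each $t>0$,
$$R(\hat\pi)\le2t+(P\Delta^2)^{1/2}\{P(|f_0|>t)+P(|f_1|>t)\}^{1/2}\to2t.$$
This proves (ii). ∎

**Lemma B.2.** *Let $\mathbf H$ be an orthogonal projection in $\mathbb R^n$, determined by the design, of rank at most $\delta n$. For fixed $\delta,L>0$, almost surely,*
$$\limsup_n n^{-1}\|\mathbf H\boldsymbol\varepsilon\|^2\le32L^2\delta+2\mathrm E[\varepsilon^21\{|\varepsilon|>L\}].$$

*Proof.* Let $\varepsilon'$ be $\varepsilon1\{|\varepsilon|\le L\}$ centered given $(W,A)$. Then $\mathrm E(\varepsilon-\varepsilon')^2\le\mathrm E[\varepsilon^21\{|\varepsilon|>L\}]$, and the strong law controls this part.

The unit sphere of the range of $\mathbf H$ has a $1/2$-net of size at most $5^{\delta n}$. Hoeffding's inequality, given the design, yields
$$\Pr(\|\mathbf H\boldsymbol\varepsilon'\|^2>16L^2\delta n)\le5^{\delta n}e^{-2\delta n}.$$
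These probabilities are summable. ∎

Let $\mathbf H_a$ project onto the span of the retained score vectors of Algorithm 1, and put $\Omega_a=n^{-1}\|\mathbf H_a\boldsymbol\varepsilon\|^2$.

**Lemma B.3.** *Suppose the retained eigenvalues are at least $\rho\ge0$ and the others are at most $\rho$. Then*
$$\|v_a\|_a^2+\rho\|v_a\|^2\le2\rho\|\theta_{an}\|^2+4\mathbb P_ne_a^2+4\Omega_a.$$

*Proof.* Let $\Pi$ project onto the retained eigenvectors. Then $v_a=v'+v''$, where $v'=-(I-\Pi)\theta_{an}$ and $v''$ is the least squares coefficient for the response $e_a+\varepsilon$. The two parts are orthogonal for both norms. Moreover, $\|v'\|_a^2\le\rho\|v'\|^2\le\rho\|\theta_{an}\|^2$, and
$$\rho\|v''\|^2\le\|v''\|_a^2=n^{-1}\|\mathbf H_a(\boldsymbol e_a+\boldsymbol\varepsilon)\|^2\le2\mathbb P_ne_a^2+2\Omega_a.\qquad∎$$

*Proof of Theorem 1(i)–(ii).* For each $\delta>0$, eventually $\mathbf H_a$ is dominated by the projection onto the first $\lfloor\delta n\rfloor$ score vectors. Apply Lemma B.2 to that projection, and let $\delta\to0$ and then $L\to\infty$. This gives $\Omega_a\to0$ almost surely.

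Lemma B.3 with $\rho=\hat\lambda_{a,K_a+1}$ now gives $\|v_a\|_a\to0$ and $\rho(1+\|\hat\theta_a\|^2)\to0$. Since $\widehat\Sigma_a$ has rank at most $n$, we have $\hat d_a(m\rho)\le K_a+n/m$ for every $m>0$. Thus $\limsup\zeta_a\le1/m$ for every $m$, and Lemma B.1 applies.

It remains to check the stated sufficient conditions. The first follows from $\hat\lambda_{a,K_a+1}\le\mathbb P_n\|W\|^2/(K_a+1)$. For (3.1), let $k$ attain the minimum. Then
$$\max\{K_a,\hat d_a(\hat r_a)\}\le k+\widehat T_{ak}/\hat r_a\le k+(n\widehat T_{ak})^{1/2}\le n\hat r_a.\tag{B.2}$$
Also $\hat\lambda_{a,K_a+1}\le\hat r_a\le n^{-1}+(\mathbb P_n\|W\|^2/n)^{1/2}\to0$ almost surely. ∎

*Proof of the first claim in Remark 2.* Let $\Omega_a^*$ be $\Omega_a$ computed with $\lfloor\sqrt n\rfloor$ components. Since $\mathbb P_ne_a^2+\Omega_a^*\to0$ almost surely, it is almost surely $o(\rho_n)$ for some deterministic $\rho_n\to0$ with $\rho_n\ge n^{-1/4}$.

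Retain the eigenvalues above $\rho_n$. Eventually there are at most $\sqrt n$ of them. By Lemma B.3, $\|v_a\|$ is bounded and $\|v_a\|_a\to0$. The strong law for $1\{A=a\}W\otimes W$ and positivity then give $P\langle v_a,W\rangle^2\to0$. ∎

*Proof of Theorem 2(i).* Approximate $G_n\beta_\ell$ by its projection onto the $L_\ell$ retained eigenfunctions. The resulting error in the regression function has sample variance at most $\|\beta_\ell\|^2\,\mathbb P_n\|Z\|^2/(L_\ell+1)$. Its sample mean is absorbed by the intercept. Since also $\mathbb P_ne_a^2\to0$, the in-sample approximation error vanishes.

The regression spaces increase with $(L_1,L_2)$ and have dimension at most $2q+L_1+L_2$. Lemma B.2 therefore shows, as above, that the fitted noise vanishes. Hence $\|v_a\|_a\to0$, and Lemma B.1 applies. Finally, taking $\lambda=0$ in (3.2) gives $\zeta_a\le(q+\dim\mathcal S_n+\log n)/n$. ∎

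*Proof of Theorem 3(i).* Let $\phi_j$ be the covariance eigenfunctions of $Z$. The quantity $\widehat T_{a,k+q+1}$ is at most the mean squared sample distance from $W^{(a)}$ to
$$\mathbb R^q\times\operatorname{span}(G_n\mathrm EZ,G_n\phi_1,\dots,G_n\phi_k).$$
Hence $\mathrm E\widehat T_{a,k+q+1}\le T_k$, and $\mathrm E\hat r_a\le(q+2)r_n$.

The choice (3.1) depends only on the design. By (A5) and (B.2), $\mathrm E(\Omega_a\mid\text{design})\le BK_a/n\le B\hat r_a$. Put $\delta_n=r_n+\eta_n\le2+B$. Lemma B.3 with $\rho=\hat r_a\ge1/n$, followed by (B.1) and (B.2), gives
$$\mathrm E\|v_a\|_a^2\le C\delta_n,\qquad \mathrm E\|v_a\|^2\le C(1+n\eta_n),\qquad \mathrm EP\{\langle v_a,W\rangle^2\wedge1\}\le C\delta_n.\tag{B.3}$$

A wrong assignment requires $|\Delta|\le4|f|$ for one of the four functions $f\in\{\langle v_0,W\rangle,\langle v_1,W\rangle,e_0,e_1\}$. Each of them satisfies $\mathrm EP(f^2\wedge1)\le C\delta_n$. For $0<t\le1$,
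$$|\Delta|1\{|\Delta|\le4|f|\}\le t\,1\{0<|\Delta|\le t\}+\frac{16}{t}(f^2\wedge1)+|\Delta|1\{1<|\Delta|\le4|f|\}.$$
With $t=1\wedge\delta_n^{1/(2+\gamma)}$, the first two terms have expectation at most $C\delta_n^\kappa$. On $\mathcal P'$, Hölder's inequality bounds the expectation of the third by $C\{\mathrm EP(|f|>1/4)\}^\kappa\le C\delta_n^\kappa$. This proves the bound on $\mathcal P'$.

On $\mathcal P$, bound the third term by $8(|f|-1/8)_+$. Since $(|u|-1/8)_+\le2u^2$, the case $f=e_a$ contributes at most $16\eta_n$. For $f=\langle v_a,W\rangle$, define
$$U_a=\sup_{\|u\|\le1}\big|(P-\mathbb P_n)\langle u,W^{(a)}\rangle_+\big|.$$
Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor $2$ in $L_2$ norm. Thus $\mathrm EU_a^2\le16B/n$.

Let $\iota$ be the unit vector of the intercept. Then
$$(|\langle v,W^{(a)}\rangle|-1/8)_+=\langle v-\iota/8,W^{(a)}\rangle_++\langle-v-\iota/8,W^{(a)}\rangle_+.$$
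By positivity,
$$c\,P(|\langle v_a,W\rangle|-1/8)_+\le2\|v_a\|_a^2+2(\|v_a\|+1)U_a.$$
By (B.3) and the Cauchy–Schwarz inequality, the right side has expectation at most $C(\delta_n+n^{-1/2}+\eta_n^{1/2})$. Since $1/2\le\kappa<1$ and $\delta_n$ is bounded, the bound on $\mathcal P$ follows. ∎

## C. Proof of Sharpness

In all examples, $X$ consists of the intercept, padded with zeros if $q>1$. For Theorem 2(ii), we take $q=1$. The variables $Z$, $A\sim\text{Bernoulli}(1/2)$ and $\varepsilon\sim N(0,1)$ are independent. We write $(\phi_j)$ for an orthonormal basis of $\mathcal H_0$, $g_j$ and $g_{jk}$ for independent standard normal variables, and $\Phi$ for their distribution function.

*Proof of Theorem 1(iii).* Take $Z=\sum_j2^{-j/2}g_j\phi_j$.

First suppose that $K(n)\le k$ along a subsequence, and let $Y=A(1+g_k)+\varepsilon$. The limit of $\widehat\Sigma_a$ has simple positive eigenvalues, and its first $k$ eigenvectors are $\iota,\phi_1,\dots,\phi_{k-1}$. Along the subsequence, $\hat\theta_1\to\iota$ and $\hat\theta_0\to0$ almost surely. Thus $R(\hat\pi)\to\mathrm E(-1-g_k)_+>0$.

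Next suppose that $K(n)\ge\delta n$ along a subsequence, where $0<\delta\le1/32$. Let $Y=A+\varepsilon$ and $m=\lceil\delta n\rceil$.

For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the first $n$ coordinates of all images, and to the first $m$ coordinates of the treated images. Apply Markov's inequality to the coordinates beyond $n$. With probability tending to one,
$$\|u\|_1^2\le27P\langle u,W\rangle^2+3n2^{-n}\ \text{ for all unit }u,\qquad \hat\lambda_{1m}\ge2^{-m}/16\ge6n2^{-n}.$$
On this event, $P\langle\hat\phi_{1k},W\rangle^2\ge\hat\lambda_{1k}/54$ for $k\le m$.

Given the design and a new $W$, the variable $\widehat\Delta$ is Gaussian. Its mean is at most $\|W\|$, and its variance is at least
$$\tau=\sum_{k\le m}\frac{\langle\hat\phi_{1k},W\rangle^2}{n\hat\lambda_{1k}}.$$
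We have $P\tau\ge\delta/54$, and $P\tau^2\le3(P\tau)^2$ because $W$ is Gaussian. The Paley–Zygmund inequality gives $P(\tau\ge\delta/108)\ge1/12$. Also $P(\|W\|>7)\le2/49<1/24$. Along the subsequence, therefore,
$$\liminf\mathrm ER(\hat\pi)\ge\tfrac1{24}\Phi\big(-7\sqrt{108/\delta}\big)>0.$$
Since $R\le1$ here, convergence in probability fails. ∎

*Proof of the second claim in Remark 2.* Let $Y=\varepsilon$ and $p_1=1/8$. Recursively choose increasing $n_j$ with $K(n_j)>j$ and $n_jp_j\ge j$, and put $p_{j+1}=p_j/(2jn_j)$. For each $j$, let $Z=\phi_j/n_j$ with probability $p_j$, and let $Z=z_j:=(p_j/p_{j+1})^{1/2}\phi_j$ with probability $p_{j+1}$. Otherwise let $Z=0$. Then (A1) holds.

At $n=n_j$, with probability tending to one, the treated arm contains the images $0$ and $\phi_j/n_j$, but neither $z_j$ nor any image on a later axis. Its rank is then at most $j+1$, so all components are retained. The prediction at $z_j$ is centered Gaussian, with variance at least
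$$\frac{\langle z_j,\phi_j\rangle^2}{\sum_{i:A_i=1}\langle Z_i,\phi_j\rangle^2}\ge\frac{n_jp_j}{p_{j+1}}.$$
This atom contributes at least $j$ times a $\chi_1^2$ variable to the unclipped error. ∎

*Proof of Theorem 2(ii).* The construction uses the known shrinkage of predicted principal component scores in high dimension (Lee, Zou and Wright, 2010).

Let $Y=A+\varepsilon$. Split the basis into consecutive blocks $(\phi_{jk})_{k\le p_j}$, and put
$$Z=\sum_js_j\sum_{k\le p_j}\big(p_j^{-1/2}+w_{jk}^{1/2}g_{jk}\big)\phi_{jk},\qquad w_{jk}=\frac{2k}{p_j(p_j+1)}.$$
We take $s_1=1$ and choose $n_j$, $p_j\ge n_j$ and $s_{j+1}$ recursively, with $0<s_{j+1}\le s_jw_{j1}^{1/2}/2$. Then $\mathrm E\|Z\|^2<\infty$, and the covariance is injective with distinct eigenvalues. The assumptions of LK hold.

*Step 1: the sample size.* Suppose that $s=s_j$ and the earlier blocks are fixed. These blocks form a nondegenerate Gaussian vector $U\in\mathbb R^D$. Let $m$ be the number of treated subjects, and let $\mathbf M$ have rows $(s,U_i^\top)$ for those subjects. By the law of large numbers, we can choose $n=n_j>n_{j-1}$ such that $L_2\ge D+1$, $\max_\ell L_\ell+1<n/3$, and the event
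$$\mathcal E=\{n/3\le m\le2n/3,\ \ \mathbf M^\top\mathbf M\succeq3s^2I\}$$
has probability at least $1-1/j$. We work on $\mathcal E$.

Let $\mathbf G$ be the Gram matrix of the treated images, and put $\mathbf N=I_m-\mathbf 1\mathbf 1^\top/n\succeq I/3$. Up to normalization, the sample eigenfunctions of $AZ$ are
$$\sum_{i:A_i=1}(\mathbf N^{1/2}y)_iZ_i,$$
where $y$ runs through the eigenvectors of $\mathbf N^{1/2}\mathbf G\mathbf N^{1/2}$ in the same order. Their score vectors on the treated subjects are proportional to $\mathbf N^{-1/2}y$.

*Step 2: the design has full rank.* Since $p_j\ge n$, the Gram matrix of all $n$ images has a density. The leading eigenspaces used by the estimator therefore have absolutely continuous laws on their Grassmannians.

The constant and the scores of $Z$ span $\mathbf 1$ together with such an $L_1$-dimensional subspace of $\mathbf 1^\perp$. Since $L_1+m\le n-1$, this span almost surely contains no nonzero vector vanishing on the controls. Since $L_2<m$, the treated scores of $AZ$ almost surely do not span $\mathbf 1$. Together these facts give full rank.

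Given the design and a new image $Z$, it follows that $\widehat\Delta\sim N(1,\tau)$ for some $\tau$. Let $b$ be any function in the span of the $L_2$ eigenfunctions, and put $f(z)=\langle b,z\rangle-1$. The function $Af(Z)$ belongs to the regression space. The Cauchy–Schwarz inequality gives
$$\tau\ge f(Z)^2\Big/\sum_{i:A_i=1}f(Z_i)^2.\tag{C.1}$$

*Step 3: the variance diverges.* With $n$ fixed, let $p_j\to\infty$ and $s_{j+1}\to0$. The later blocks have total second moment at most $3s_{j+1}^2$. Uniformly over their choice, in probability,
$$\mathbf G\to\mathbf G_0:=\mathbf M\mathbf M^\top+s^2I,\qquad (\langle Z_i,Z\rangle)_{i:A_i=1}\to\mathbf M(s,U^\top)^\top.$$

The column space $F$ of $\mathbf M$ contains $\mathbf 1$, so it is invariant under both $\mathbf N$ and $\mathbf G_0$. The matrix $\mathbf N^{1/2}\mathbf G_0\mathbf N^{1/2}$ equals $s^2I$ on $F^\perp$ and is at least $\frac43s^2I$ on $F$. Hence the leading $(D+1)$-dimensional eigenspace of $\mathbf N^{1/2}\mathbf G\mathbf N^{1/2}$ converges to $F$.

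Put $u=\mathbf G_0^{-1}\mathbf 1\in F$. We can thus choose $b=\sum_{i:A_i=1}\hat u_iZ_i$ in the retained span with $\hat u\to u$. The denominator of (C.1) is then $\|\mathbf G\hat u-\mathbf 1\|^2\to0$, while
$$f(Z)\to u^\top\mathbf M(s,U^\top)^\top-1.$$
This limit is affine in the independent Gaussian vector $U$. Since $\mathbf G_0\succeq s^2(\mathbf 1\mathbf 1^\top+I)$, its constant term satisfies $s^2\mathbf 1^\top u-1\le-1/(m+1)$. The limit is therefore almost surely nonzero, and $\tau\to\infty$ in probability on $\mathcal E$.

Fix $p_j$ and $s_{j+1}$ so that $\Pr(\mathcal E,\ \tau\ge j)\ge1-2/j$, whatever the later blocks are. Then, at $n=n_j$,
$$\mathrm ER(\hat\pi)\ge(1-2/j)\,\Phi(-j^{-1/2})\to1/2.$$

Finally, on $\mathcal E$ the relevant eigenvalues are almost surely simple and the design has full rank. Thus $\widehat\Delta$ is continuous in the inner products of the $n+1$ images, at their observed values. A sufficiently fine spline space at each $n_j$ lowers the last bound by at most $1/j$. ∎

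*Proof of Theorem 3(ii).* We use an Assouad hypercube, as Audibert and Tsybakov (2007) do under margin conditions.

Let $d=\max\{j\ge1:j^2\le nT_{j-1}\}$. Then $nT_d<(d+1)^2$, so $r_n\le2(d+1)/n\le4d/n$. Define $t<1$ by $t^{2+\gamma}=d/(2n)$. Let $Z$ take each value $\pm t\sqrt d\,\phi_j$, $j\le d$, with probability $t^\gamma/(2d)$, and let $Z=0$ otherwise. For $\omega\in\{-1,1\}^d$, take
$$\theta_0=0,\qquad \theta_1=(0,\beta_\omega),\qquad \beta_\omega=d^{-1/2}\sum_{j\le d}\omega_j\phi_j.$$

The covariance has rank $d$ and trace $d^2/(2n)\le T_{d-1}/2$, so (A5) and (A6) hold. Also, $|\Delta|=t$ with probability $t^\gamma$, and $\Delta=0$ otherwise. Hence these laws lie in $\mathcal P'$.

If two sign vectors differ in one coordinate, their sample laws have Kullback–Leibler divergence $nt^{2+\gamma}/d=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $\omega$, any regime therefore errs at each nonzero atom with probability at least $1/4$. Its average regret is at least
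$$t^{1+\gamma}/4\ge(r_n/8)^\kappa/4\ge r_n^\kappa/32.$$

For the second term, let $Z$ take each value $\pm\sqrt n\,\phi_1$ with probability $1/(2n)$, and let $Z=0$ otherwise. Take $\theta_0=0$ and $\theta_1=(0,\pm\phi_1)$. Both laws lie in $\mathcal P$. With probability $(1-1/n)^n\ge1/4$, all sampled images vanish and the data carry no information about the sign. The average regret is thus at least $n^{-1/2}/8$. The larger of the two bounds gives the claim on $\mathcal P$. ∎

*Proof of Remark 4.* The second construction already has the stated form. In the first, replace $Z$ with probability $\epsilon<1/2$ by $\pm\beta_\omega/\sqrt{2\epsilon}$, using a random sign. Then $\beta_\omega$ is the leading eigenfunction, with eigenvalue at least $1/2$.

The trace remains at most one, the other eigenvalues do not increase, and the new atoms have $|\Delta|>1$. The laws therefore stay in $\mathcal P$. Each sample law changes by at most $n\epsilon$ in total variation, and the regret on the original atoms is bounded. Letting $\epsilon\to0$ recovers the lower bound. ∎
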